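# The worst-case communication cost of the biased Three Pillars algorithm: a square root for contractive compressors and a fourth root for Top K

Claude

*Autonomous unpublished manuscript*

The biased Three Pillars algorithm of Voronov, Maslennikov and Beznosikov solves distributed strongly monotone variational inequalities using error feedback, data similarity and local steps. With Top $K$ compression in dimension $d$, its known communication bound is $\sqrt{d/K}$ times the bound without compression. We determine how much of this loss is real, up to absolute constants.

We optimize over the stepsize, the synchronization probability $p$ and the momentum $\tau\in[p/4,1/4]$. We assume that $d/K\ge10$, and that the condition number $\delta/\mu$ and the ratio $L/\delta$ of smoothness to similarity are large in terms of the compression parameter. For general contractive compressors, the known bound is tight. For Top $K$ with ties broken by index, the exact factor is $(d/K)^{1/4}$. For Rand $K$ there is no loss. The lower bounds concern this algorithm, and rest on nonlinear problems on which it diverges.

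**Keywords:** variational inequalities, biased compression, error feedback, data similarity, lower bounds

## Introduction

### Variational inequalities

We study the unconstrained variational inequality (VI)

$$\text{find } z^*\in\mathbb R^d \text{ with } F(z^*)=0,\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{1}$$

Smooth convex minimization and convex-concave saddle point problems are special cases.

### Distributed setting

**Communication.** Device $i$ stores $F_i$, and device 1 acts as the server. As in [Voronov, Maslennikov, Beznosikov, 2024], only messages to the server are counted. A full vector costs 1 and a compressed vector costs $\phi\in(0,1]$.

**Compression.** A possibly random map $C$ is *contractive* with parameter $\omega\ge1$ if

$$\mathbb E\|C(z)-z\|^2\le(1-1/\omega)\|z\|^2\quad\text{for all } z. \tag{2}$$

We call such a map a *sparsifier* if $C(z)_j\in\{0,z_j\}$ for every coordinate $j$. Top $K$ keeps the $K$ entries of largest absolute value, with ties resolved in favor of smaller indices. Rand $K$ keeps $K$ uniformly random entries, without rescaling. Both are sparsifiers with $\omega=1/\phi=d/K$.

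**The question.** Let $\mu$ be the strong monotonicity constant and $\delta\ge\mu$ the similarity constant. The guarantee of [Voronov, Maslennikov, Beznosikov, 2024] has the leading term $\sqrt\phi\,\omega\,(\delta/\mu)\log(1/\epsilon)$. For Top $K$, the compressor used in their experiments, it gets worse as $K$ decreases. The cause could lie in the proof, in the use of (2) to describe Top $K$, or in the algorithm. We separate these three possibilities.

## Related works

**Distributed VIs.** Without compression, $O((\delta/\mu)\log(1/\epsilon))$ vectors per device suffice [Beznosikov et al., 2021b]. Contractive compression for VIs was studied in [Beznosikov et al., 2021a]. The original Three Pillars algorithm [Beznosikov, Takáč, Gasnikov, 2023] builds on [Alacaoglu, Malitsky, 2021] and gains a factor $\sqrt n$ from unbiased permutation compressors. The lower bounds in that work cover partial participation and random sparsification. They do not say whether biased compression causes a loss.

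**Error feedback.** The technique is due to [Seide et al., 2014]. Without it, distributed Top $K$ gradient descent can diverge [Beznosikov et al., 2023]. Standard analyses such as [Stich, Karimireddy, 2020] use only (2), so they give Top $K$ and Rand $K$ the same guarantee. Better guarantees for Top $K$ are known under sparsity assumptions on the data [Richtárik, Gasanov, Burlachenko, 2023]. We make no such assumption.

**Tight analyses.** For minimization, [Huang et al., 2022] proves lower bounds with a worst-case compressor. The closest works to ours are [Berg Thomsen, Taylor, Dieuleveut, 2025; 2026]. They give tight rates and cycling examples for gradient descent with error feedback over classes of contractive compressors. We borrow the view of an algorithm as a feedback loop from [Lessard, Recht, Packard, 2016]. We know of no earlier lower bound specific to the biased Three Pillars algorithm.

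*Table 1. Coefficient of $(\delta/\mu)\log(1/\epsilon)$ in the communication complexity of the biased Three Pillars algorithm, under the conditions of Theorem 3.*

| Compressor | [Voronov, Maslennikov, Beznosikov, 2024] | This paper |
|---|---|---|
| Worst contractive | $O(\sqrt\phi\,\omega)$ | $\Theta(\sqrt\phi\,\omega)$ |
| Top $K$ | $O((d/K)^{1/2})$ | $\Theta((d/K)^{1/4})$ |
| Rand $K$ | $O((d/K)^{1/2})$ | $O(1)$ |

## Our contribution

**Tightness of the known bound.** We construct a contractive compressor for which no tuning in the range considered improves the known bound by more than a constant factor.

**A better bound for sparsifiers.** We prove a coordinatewise inequality for error feedback that does not follow from (2). For Top $K$, it improves the stepsize and the complexity by a factor $(d/K)^{1/4}$, without changing the algorithm.

**A matching lower bound for Top K.** This improvement is the best possible for large $\delta/\mu$ and $L/\delta$. In the worst case, the algorithm is therefore polynomially more expensive with Top $K$ than with Rand $K$ or with no compression.

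## Assumptions

We keep the assumptions of [Voronov, Maslennikov, Beznosikov, 2024]. Each holds for all $u,v\in\mathbb R^d$.

**Assumption 1 (Lipschitzness).** $\|F_i(u)-F_i(v)\|\le L\|u-v\|$ for every $i$.

**Assumption 2 (strong monotonicity).** $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$.

**Assumption 3 (similarity).** $\frac1n\sum_i\|(F_i-F_j)(u)-(F_i-F_j)(v)\|^2\le\delta^2\|u-v\|^2$ for every $j$.

## Limits of the biased Three Pillars algorithm

### Description of the algorithm

**Algorithm 1** [Voronov, Maslennikov, Beznosikov, 2024]. Choose a stepsize $\gamma$, a momentum $\tau$ and a probability $p$. Start from $m^0=z^0$ and $e_i^0=0$. Iteration $k$ has four steps.

1. The server runs local steps to find a point $u^k$ with a small residual
$$r^k=u^k+\gamma F_1(u^k)-(1-\tau)z^k-\tau m^k+\gamma(F-F_1)(m^k).$$
2. Device $i$ forms $v_i^k=(F_i-F_1)(m^k)-(F_i-F_1)(u^k)$. It sends $s_i^k=C(e_i^k+v_i^k)$ and stores $e_i^{k+1}=e_i^k+v_i^k-s_i^k$.
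3. The server sets $z^{k+1}=u^k+\frac\gamma n\sum_is_i^k$.
4. With probability $p$ a *synchronization* occurs: $m^{k+1}=z^{k+1}$, and every device sends $F_i(m^{k+1})$ in full. Otherwise $m^{k+1}=m^k$.

**Local steps.** We allow any local solver that does not see future random choices and guarantees

$$\|r^k\|\le\min\{\gamma\mu,1/8\}\,\|u^k-z^k\|. \tag{3}$$

This includes the exact solver. If $\gamma\delta\le1/2$ or $F_1$ is monotone, the local problem is strongly monotone. Extra Gradient started at $z^k$ then reaches (3) in $\widetilde O(1+\gamma L)$ steps, as in the original method.

### Convergence analysis

All proofs are in the supplementary material below.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let Assumptions 1–3 hold, let $0<\tau=p\le1/4$, and let $\gamma\delta\le c/B$, where*

- *(a) $B=\omega/\sqrt p$ for any contractive compressor;*
- *(b) $B=1/p+\omega+\sqrt\omega/p^{3/4}$ for any sparsifier;*
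- *(c) $B=1/p+\omega$ for Rand $K$.*

*Then*
$$\mathbb E\|z^k-z^*\|^2\le6\big(1-c\min\{\gamma\mu,p,1/\omega\}\big)^k\|z^0-z^*\|^2.$$

Part (a) is the known stepsize, included so that all three cases use condition (3). Parts (b) and (c) are new.

### Lower bounds

**A bad contractive compressor.** Let $6\le K\le d/10$ and $\omega\ge d/K$. Identify the span of the last six coordinates with $(\mathbb R\times\mathbb C)^2$. For $\vartheta\in(0,1]$, embed $\mathbb R\times\mathbb C$ isometrically in this span by $\iota_\vartheta(a)=(a\cos\vartheta,a\sin\vartheta)$. The images for different $\vartheta$ meet only at 0.

Consider a vector $z=\iota_\vartheta(\rho+t,\rho e^{\mathrm i\alpha})$ with $t>0$ and $\rho\ge0$, taking $\alpha=0$ when $\rho=0$. For such $z$ put

$$C^\star(z)=z-\rho'\,\iota_\vartheta\big(1,e^{\mathrm i(\alpha+\vartheta)}\big),\qquad \rho'=(1-1/\omega)(\rho+t/2). \tag{4}$$

On all other vectors let $C^\star$ be Top $K$. Every output has at most $K$ nonzero entries, so $\phi=K/d$. Condition (2) holds because $2(\rho+t/2)^2\le(\rho+t)^2+\rho^2$.

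From now on, write

$$\theta=\tau+p-\tau p,\qquad q=\max\{\theta,100/\omega^2\}.$$

**Theorem 2.** *Let $n\ge2$, $d/K\ge10$, $0<\tau\le1/4$ and $0<p\le1$. Suppose that either*

- *(a) $C=C^\star$ and $\gamma\delta\ge5600\,q^{1/2}/\omega$, or*
- *(b) $C$ is Top $K$ and $\gamma\delta\ge4800\,q^{3/4}/\sqrt\omega$.*

*Then there are a problem satisfying Assumptions 1–3, with this $\delta$ and some $L,\mu>0$, and a starting point for which $\|z^k-z^*\|\to\infty$ almost surely. This holds for every local solver satisfying (3). Every $F_i$ in the problem is strongly monotone.*

Fix $n,d,L,\mu,\delta$, a compressor and a tuning. Let $k(\epsilon)$ be the first iteration from which onward $\mathbb E\|z^k-z^*\|^2\le\epsilon\|z^0-z^*\|^2$ holds for all problems, starting points and solvers as above. Set $k(\epsilon)=\infty$ if there is no such iteration or if a local problem can have no solution.

As in the original analysis, one iteration costs $\phi+p$. Define the optimal communication complexity

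$$\mathcal C=\inf\big\{(\phi+p)\,k(\epsilon):\ \gamma>0,\ 0<p\le1,\ p/4\le\tau\le1/4\big\}.$$

The tuning may depend on all the problem constants. This range contains the original choice $\tau=p\le1/8$.

**Theorem 3.** *Let $n\ge2$, $d/K\ge10$ and $0<\epsilon\le1/16$. There is a number $\kappa_0(\omega)$ such that, whenever $\delta/\mu\ge\kappa_0(\omega)$ and $L/\delta\ge\kappa_0(\omega)$,*

$$\frac{\mathcal C}{(\delta/\mu)\log(1/\epsilon)}=
\begin{cases}
\Theta(\sqrt\phi\,\omega)&\text{for } C^\star\ (K\ge6,\ \omega\ge d/K),\\
\Theta\big((d/K)^{1/4}\big)&\text{for Top } K,\\
O(1)&\text{for Rand } K.
\end{cases}$$

*The implied constants are absolute.*

**Discussion.** Take $\tau=p$ of order $1/\omega$. The largest $\gamma\delta$ that is safe on all problems has order $\omega^{-3/2}$ for $C^\star$ and $\omega^{-5/4}$ for Top $K$. For Rand $K$ it has order at least $\omega^{-1}$. Thus, for large $d/K$, there is a polynomially wide range of stepsizes where Rand $K$ always converges and Top $K$ can diverge.

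The example behind Theorem 2 is a loop with four stages:

1. Two coordinates rotate slowly and feed a signal of constant sign into the error buffers.
2. Top $K$ releases this signal block by block, in cyclic order.
3. The server's local steps carry the released mass around the same cycle at the same speed, so the releases add up.
4. A convex coupling turns the accumulated mass into an outward push on the rotating coordinates.

Rand $K$ breaks the loop because its releases have no predictable order.

## Conclusion

In the regime of Theorem 3, the known analysis of the biased Three Pillars algorithm is optimal among those that use only (2). For Top $K$, it can be improved by a factor of order $(d/K)^{1/4}$ and no more.

Our lower bounds do not apply to other algorithms. They use nonlinear operators, their constants are large, and we have not estimated $\kappa_0(\omega)$. They therefore do not conflict with the good experimental performance of Top $K$. The exact exponent for affine problems remains open.

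## Supplementary material

### Normalization and an energy identity

Replace $F_i$ by $\gamma F_i$ and $C$ by $\gamma C(\cdot/\gamma)$. The points $z^k,u^k,m^k$ do not change, and the compressor stays in its class. Top $K$, Rand $K$ and $C^\star$ are positively homogeneous, so they do not change at all. Until the proof of Theorem 3 we therefore take $\gamma=1$. We also take $z^*=0$.

Symbols without a device index denote averages over the devices. We often drop $k$ and mark step $k+1$ by a plus. Steps 1–3 give

$$u+F(u)=\bar z-v+r,\qquad z^+=u+s,\qquad e^+=e+v-s, \tag{5}$$

where $\bar z=(1-\tau)z+\tau m$. Put $a=u-z$, $y=u-m$ and $\Phi=(1-\tau)\|z\|^2+\frac\tau p\|m\|^2$.

Averaging over the coin of step 4 gives $\mathbb E\Phi^+=\|z^+\|^2+(\frac\tau p-\tau)\|m\|^2$. We also have

$$\|z^+\|^2=\|s\|^2+2\langle z^+-\bar z,u\rangle+(1-\tau)(\|z\|^2-\|a\|^2)+\tau(\|m\|^2-\|y\|^2).$$

Hence, with the expectation taken over the coin only,

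$$\mathbb E\Phi^+-\Phi=-(1-\tau)\|a\|^2-\tau\|y\|^2+\|s\|^2+2\langle s-v+r-F(u),u\rangle. \tag{6}$$

This identity also holds separately on any subset of the coordinates.

### Proof of Theorem 1

Expectations are conditional on the past and on $u$. Let $\mathcal E,\mathcal S,\mathcal V$ be the averages of $\|e_i\|^2,\|s_i\|^2,\|v_i\|^2$. They bound $\|e\|^2,\|s\|^2,\|v\|^2$ from above. Assumption 3 gives $\mathcal V\le\delta^2\|y\|^2$.

**Step 1: the errors.** By (2) and Young's inequality,

$$\mathbb E\mathcal E^+\le\big(1-\tfrac1{2\omega}\big)\mathcal E+2\omega\mathcal V. \tag{7}$$

A sparsifier satisfies $\|e_i^+\|^2+\|s_i\|^2=\|e_i+v_i\|^2$. Averaging this identity with (2) and applying Young's inequality gives

$$\mathbb E\big[\mathcal E^++\tfrac12\mathcal S\big]\le\big(1-\tfrac1{4\omega}\big)\mathcal E+4\omega\mathcal V. \tag{8}$$

**Step 2: an inequality for sparsifiers.** Let $\beta=\sqrt p$. For the analysis only, define $b_i^0=0$, $b_i^+=(1-\beta)b_i+s_i$ and

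$$\Theta=\frac1n\sum_{i,j}\big(b_{ij}^2+2|b_{ij}|\,|e_{ij}|\big)\ge\|b\|^2.$$

Consider one coordinate of one device. Either $s=0$ and $e^+=e+v$, or $s=e+v$ and $e^+=0$. In both cases,

$$(b^+)^2+2|b^+||e^+|\le(1-\beta)^2b^2+2(1-\beta)|b|\,|e+v|+s^2.$$

Since $2|b||v|\le\beta b^2/2+2v^2/\beta$, summation gives

$$\Theta^+\le(1-\beta/2)\Theta+\mathcal S+2\mathcal V/\beta. \tag{9}$$

**Step 3: the cross term.** By (3), $2\langle r,u\rangle\le\mu\|u\|^2+\|a\|^2/8$. For any function $X$ of the state, (6) therefore gives

$$\mathbb E[\Phi^++X^+]\le\Phi+X-\tfrac58\|a\|^2-p\|y\|^2-\mu\|u\|^2+\mathbb ER,$$

where $R$ is the coin average of $X^+-X+2\langle s-v,u\rangle+\|s\|^2$. In each case we choose $X$ so that Young's inequality yields

$$\mathbb ER\le\tfrac18\|a\|^2+\tfrac p4\|y\|^2+c_1Q \tag{10}$$

with an absolute constant $c_1$.

*Case (a).* Take $X=2\langle e,z\rangle$. Then $R=\|e+v\|^2-\|e^+\|^2+2\langle e,a\rangle$. So (10) holds with $Q=\mathcal E+\mathcal V$.

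*Case (c).* Take $X=2\langle e,m\rangle$. Then

$$R=2\langle s-v,y\rangle+2p\langle e^+,y+s\rangle+\|s\|^2.$$

For Rand $K$ we have $\mathbb Es=(e+v)/\omega$ and $\mathbb E\mathcal S\le2(\mathcal E+\mathcal V)/\omega$. So (10) holds with $Q=\mathcal V/p+\big(p+\frac1{p\omega^2}\big)\mathcal E$.

*Case (b).* Take $X=2\langle e,m\rangle-2\langle b,z-m\rangle$. Here $z-m=y-a$, while $z^+-m^+$ equals $y+s$ with probability $1-p$ and is zero otherwise. With $\lambda=(1-p)(1-\beta)$, adding these terms to the previous formula gives

$$R=-2\langle v,y\rangle+2p\langle e+v,y+s\rangle-\|s\|^2+2\langle b,(1-\lambda)y-\lambda s-a\rangle.$$

Since $1-\lambda\le2\sqrt p$, (10) holds with $Q=\mathcal V/p+p\mathcal E+\Theta$.

**Step 4: the Lyapunov function.** Define $W,D,M$ as follows.

| Case | $W$ | $D$ | $M$ |
|---|---|---|---|
| (a) | $\omega\mathcal E$ | $W/(2\omega)$ | $\omega^2$ |
| (b) | $\Theta/\beta+(2/\beta+p\omega)\mathcal E$ | $\Theta/2+(2/\beta+p\omega)\mathcal E/(4\omega)$ | $1/p+p\omega^2+\omega/\sqrt p$ |
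| (c) | $(p\omega+\frac1{p\omega})\mathcal E$ | $W/(2\omega)$ | $1/p+p\omega^2$ |

In every case $M\le pB^2$, and (7)–(9) give

$$\mathbb EW^+\le W-D+8M\mathcal V,\qquad Q\le4D+M\mathcal V,\qquad D\ge\tfrac14\min\{p,1/\omega\}\,W.$$

Moreover $\|e\|^2\le W$, and in case (b) also $\|b\|^2\le W$. We can thus choose an absolute constant $c_2\ge8c_1$ with $|X|\le\frac12(\Phi+c_2W)$.

Let $\Psi=\Phi+X+c_2W$. If $c$ is small enough, then $(8c_2+c_1)M\delta^2\le p/4$, and therefore

$$\mathbb E\Psi^+\le\Psi-\tfrac12\|a\|^2-\tfrac p2\|y\|^2-\mu\|u\|^2-\tfrac{c_2}2D.$$

Since $\Phi\le2\|a\|^2+2\|y\|^2+4\|u\|^2$, the right side is at most $(1-c\min\{\mu,p,1/\omega\})\Psi$ for small $c$. Finally, $\Psi^0\le2\|z^0\|^2$ and $\|z\|^2\le\frac83\Psi$. ∎

### A common property of the two compressors

In the lower bounds, $C$ is $C^\star$ or Top $K$. We have $\omega\ge10$, so $\tau\le\theta\le q\le1$. Put

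$$\Gamma=\omega\sqrt q/7\ \text{ for } C^\star,\qquad \Gamma=\sqrt\omega\,q^{1/4}/6\ \text{ for Top } K,\qquad g=400q/\Gamma.$$

The hypothesis of Theorem 2 now reads $\delta\ge2g$. Both $\Gamma$ and $g$ are bounded above, and away from zero, in terms of $\omega$ alone.

Write $\mathbb R^d=\mathbb C\times\mathcal H$, where $\mathcal H$ consists of the last $d-2$ coordinates. Both compressors map $\mathcal H$ into itself.

**Lemma 1.** *There are an orthogonal map $P$ of $\mathcal H$ and orthonormal vectors $\nu,\psi\in\mathcal H$ with $P\nu=\nu$ and $\|\psi-\frac12(P+P^{-1})\psi\|\le q/2$, such that the following holds. Write $\psi_k=P^k\psi$ and $\|s\|_\psi=\sup_{j\in\mathbb Z}|\langle s,\psi_j\rangle|$. For real inputs $t_k$, consider*

$$e^0=0,\qquad s^k=C(e^k+t_k\nu),\qquad e^{k+1}=e^k+t_k\nu-s^k. \tag{11}$$

*(i) After $\lceil\omega\rceil$ consecutive zero inputs, the error is zero.*

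*(ii) If $t_0,\dots,t_{l-1}>0$, then*

$$\sum_{k<l}\big[(1-\tau)\langle s^k,\psi_k\rangle-\tau\|s^k\|_\psi\big]\ge\Gamma\sum_{k<l}t_k-\omega\|e^l\|. \tag{12}$$

*Proof.* Each summand in (12) is nonincreasing in $\tau$, so we may replace $\tau$ there by $1/4$. Let $S=\sum_{k<l}t_k$.

*Top $K$.* Take $N=\lfloor(d-2)/K\rfloor\ge0.7\omega$ consecutive blocks of $K$ coordinates in $\mathcal H$. Let $\nu_0,\dots,\nu_{N-1}$ be their normalized indicators, indexed modulo $N$. Let $P\nu_j=\nu_{j+1}$, with $P$ the identity on the orthogonal complement. Put

$$\nu=\frac1{\sqrt N}\sum_j\nu_j,\qquad \psi=\sqrt{\frac2{JN}}\sum_j\sum_{h=1}^J\cos\Big(\frac{2\pi hj}N\Big)\nu_j,\qquad J=\Big\lfloor\frac{N\sqrt q}{2\pi}\Big\rfloor.$$

Since $1\le J<N/2$, these two vectors are orthonormal. The eigenvalues of $I-\frac12(P+P^{-1})$ on the modes of $\psi$ are $1-\cos(2\pi h/N)\le q/2$. Also $\max_j|\langle\psi,\nu_j\rangle|=\langle\psi,\nu_0\rangle=\sqrt{2J/N}$.

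The error stays constant on blocks, and each nonzero message clears one whole block. This proves (i).

With positive inputs, a block that has waited longer holds a larger value. Blocks that have never been sent are tied, and go in index order. Hence $s^k=c_k\nu_k$ with $c_k>0$. Taking the inner product of (11) with $\nu$ gives $\sum_{k<l}c_k=\sqrt N(S-\langle\nu,e^l\rangle)$.

The left side of (12) therefore equals $\sqrt{J/2}\,(S-\langle\nu,e^l\rangle)$. Since $J\ge N\sqrt q/(4\pi)$, we have $\Gamma\le\sqrt{J/2}\le\omega$, and (ii) follows.

*The compressor $C^\star$.* Put $\vartheta=\sqrt q$, $\nu=\iota_\vartheta(1,0)$ and $\psi=\iota_\vartheta(0,-\mathrm i)$. Let $P$ multiply the plane $\iota_\vartheta(\{0\}\times\mathbb C)$ by $e^{\mathrm i\vartheta}$ and fix its complement. The required bound on $\psi$ is $1-\cos\vartheta\le q/2$.

The error always has the form $\rho\,\iota_\vartheta(1,e^{\mathrm i\alpha})$. After an input $t_k\le0$, rule (4) does not apply, and Top $K$ sends the whole 6-sparse vector. This proves (i).

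With positive inputs, the error at step $k$ is $\rho_k\iota_\vartheta(1,e^{\mathrm ik\vartheta})$, where $\rho_{k+1}=(1-1/\omega)(\rho_k+t_k/2)$. Thus

$$\langle s^k,\psi_k\rangle=\rho_{k+1}\sin\vartheta\ge\tfrac56\vartheta\rho_{k+1},\qquad \|s^k\|_\psi\le\vartheta\rho_{k+1}+|\rho_{k+1}-\rho_k|.$$

Summing the recursion gives $\sum_{k<l}\rho_{k+1}=(\omega-1)(S/2-\rho_l)$. Also $\sum_{k<l}|\rho_{k+1}-\rho_k|\le\sum_{k<l}(\rho_k/\omega+t_k/2)\le S$. So the left side of (12) is at least

$$\big(\tfrac3{16}\vartheta(\omega-1)-\tfrac14\big)S-\omega\|e^l\|.$$

The coefficient of $S$ is at least $\vartheta\omega/7$, because $\omega\ge10$ and $\vartheta\omega\ge10$. ∎

Let $A=\frac12(P^{-1}-P)$, a skew-symmetric map, and let $h_\perp$ be the part of $h$ orthogonal to $\nu$. Since $(I-A)\psi_k-\psi_{k+1}=\psi_k-\frac12(P+P^{-1})\psi_k$, we have

$$\langle(I+A)h,\psi_k\rangle\le\langle h,\psi_{k+1}\rangle+\tfrac q2\|h_\perp\|. \tag{13}$$

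We specify each example by $F$ and a $(\delta/2)$-Lipschitz operator $G$, and set

$$F_1=F-G,\qquad F_i=F+\frac G{n-1}\quad(i\ge2). \tag{14}$$

These operators average to $F$ and satisfy Assumption 3. Device 1 sends zero, and the other devices send identical messages. By positive homogeneity, the averages satisfy $s=C(e+v)$ with $v=G(m)-G(u)$.

### Proof of Theorem 2

**The problem.** Let $\xi>0$ be small. For $(x,h)\in\mathbb C\times\mathcal H$, define

$$\chi(x)=\frac{(\operatorname{Re}x-|\operatorname{Im}x|)_+}{\sqrt2},\qquad U(x,h)=\frac14\sum_{\pm}\Big(\pm\|h\|-\frac\xi\theta\operatorname{Re}x\Big)_+^2.$$

The function $\chi$ is 1-Lipschitz. The function $U$ is half the squared distance from $(\frac\xi\theta\operatorname{Re}x,h)$ to the convex cone $\{(t,h):\|h\|\le t\}$. It is therefore convex with a Lipschitz gradient.

Differentiating, $\nabla_hU=\lambda h$ for some $\lambda\in[0,1]$. The number $f=-\theta\nabla_xU$ is real and nonnegative, and

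$$\tfrac\xi2\big(\|h\|-\tfrac\xi\theta|x|\big)\le f\le\xi\big(\|h\|+\tfrac\xi\theta|x|\big). \tag{15}$$

Use (14) with

$$F(x,h)=\Big((\xi^2-\mathrm i\xi)x,\ \theta h+Ah+\frac{g^2}{\xi^2}\langle\nu,h\rangle\nu\Big)+\theta\nabla U(x,h),\qquad G(x,h)=\big(0,-g\chi(x)\nu\big).$$

For any two points,

$$|\langle\Delta G,\Delta z\rangle|\le g|\Delta x|\,|\langle\nu,\Delta h\rangle|\le\tfrac{\xi^2}4|\Delta x|^2+\tfrac{g^2}{\xi^2}\langle\nu,\Delta h\rangle^2.$$

Hence $F$ and all $F_i$ are $(\xi^2/2)$-strongly monotone. They are also positively homogeneous and $O(\xi^{-2})$-Lipschitz. Take any $\mu\le\xi^2/2$, so that $\|r^k\|\le\xi^2\|u^k-z^k\|$.

All $O(\cdot)$ and $o(1)$ bounds below refer to $\xi\to0$. They are deterministic and depend only on $\omega$ and a lower bound for $\min\{\tau,p\}$.

Messages lie in $\mathcal H$, so we may write

$$z^k=(x_k,\zeta^k),\qquad m^k=(w_k,\eta^k),\qquad u^k=(x_{k+1},h^k),\qquad \zeta^{k+1}=h^k+s^k.$$

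The errors follow (11) with $t_k=g(\chi(x_{k+1})-\chi(w_k))$. Put $y_k=x_{k+1}-w_k$, and let $f_k,\lambda_k$ be the values of $f,\lambda$ at $u^k$. Equation (5) becomes

$$(1+\xi^2-\mathrm i\xi)y_k=(1-\tau)(x_k-w_k)+(\mathrm i\xi-\xi^2)w_k+f_k+r_x^k, \tag{16}$$

$$(1+\theta+\theta\lambda_k+A)h^k+\frac{g^2}{\xi^2}\langle\nu,h^k\rangle\nu=(1-\tau)\zeta^k+\tau\eta^k-t_k\nu+r_h^k. \tag{17}$$

Call a state a *rest state* if

$$m=z,\qquad e=0,\qquad x\ne0,\qquad \arg x\in[-\pi,-\pi+\tfrac12],\qquad \|\zeta\|\le2\xi^2|x|.$$

The starting point $z^0=(-1,0)$ gives a rest state. We analyze one turn from an arbitrary rest state, scaled so that $|x_0|=1$. Track $\arg w_k$ without reducing it modulo $2\pi$, and let $T$ be the first $k$ with $\arg w_k\ge\pi$.

**Step 1: estimates along a turn.** Set $\alpha_k=1$ at $k=0$ and immediately after a synchronization. Otherwise set $\alpha_k=1+(1-\tau)\alpha_{k-1}$. Then $1\le\alpha_k\le1/\tau$. We claim that for $k<T$,

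$$|w_k|=1+O(\xi),\qquad y_k=\mathrm i\xi\alpha_kw_k+O(\xi^2),\qquad r^k=O(\xi^3), \tag{18}$$

and that $t_k,e^k,s^k,h^k,\zeta^k,\eta^k$ are all $O(\xi)$.

Consider the iterations before $\|z^k\|$ first exceeds 2. Monotonicity of $F_1$ and $F_1(0)=0$ give $\|u^k\|\le\|\bar z^k\|+\|G(m^k)\|+\|r^k\|$. So $u^k=O(1)$, $r^k=O(\xi^2)$ and $f_k=O(\xi)$.

In (16), $x_k-w_k$ is either 0 or $y_{k-1}$. Since $\tau>0$, it follows that $y_k=O(\xi)$, and hence $t_k=O(\xi)$. Then (2) gives $e^k,s^k=O(\xi)$. The inner product of (17) with $h^k$ gives

$$(1+\theta)\|h^k\|\le\max\{\|\zeta^k\|,\|\eta^k\|\}+|t_k|+\|r^k\|. \tag{19}$$

Thus $h^k,\zeta^k,\eta^k=O(\xi)$. This improves the earlier bounds to $f_k=O(\xi^2)$ and $r^k=O(\xi^3)$. Equation (16) now gives the expansion of $y_k$ in (18).

Each synchronization therefore changes $|w|$ by $O(\xi^2)$. While $|w|\ge1/2$, it increases $\arg w$ by an amount between $\xi/2$ and $2\xi/\tau$. So the turn ends within $4\pi/\xi+1$ synchronizations, and throughout it $\|z^k\|=1+O(\xi)<2$. This proves the claim. It also gives $\mathbb ET=O(1/\xi)$ and $|x_T|=1+O(\xi)$.

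**Step 2: the turn ends in a rest state.** We have $t_k=0$ unless $|\arg w_k|\le\pi/4+O(\xi)$. By Lemma 1(i) and the initial condition, $e^k=s^k=0$ on the two time intervals where $|\arg w_k|\ge\pi/3$.

On each of these intervals, (19) shows that $\max\{\|\zeta^k\|,\|\eta^k\|,\xi^2\}$ does not increase. Each synchronization divides it by at least $1+\theta/2$, until it reaches $\xi^2$. This takes $O(\log(1/\xi))$ synchronizations, during which $\arg w$ changes by $o(1)$.

Hence the state at time $T$ is a rest state. Moreover, $\|h^k\|\le2\xi^2$ whenever $\operatorname{Re}x_{k+1}\le0$.

Below, $\mathbb E_k$ conditions on everything before the coin of iteration $k$. We repeatedly use optional stopping: for a bounded adapted sequence $Z_k$ and stopping times $k'\le k''\le T$,

$$\mathbb E[Z_{k''}-Z_{k'}]=\mathbb E\sum_{k'\le k<k''}\mathbb E_k[Z_{k+1}-Z_k]. \tag{20}$$

**Step 3: a long run of positive inputs.** Let $k_1$ be the first $k$ with $\chi(x_{k+1})>0$. Then $\chi(w_{k_1})=0$, $e^{k_1}=0$ and $t_{k_1}>0$. Let $k_2<T$ be the first later $k$ with $t_k\le0$, and put $\mathcal I=[k_1,k_2)$. We show that $\arg w_{k_2}=O(\xi)$ with probability $1-o(1)$.

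On the lower half-plane, $\chi=\ell_+$ with $\ell(x)=(\operatorname{Re}x+\operatorname{Im}x)/\sqrt2$. If $\arg w_k\in[-\pi/3,0]$, then $\ell(\mathrm iw_k)\ge1/2$, so (18) gives $\ell(x_{k+1})>\ell(w_k)$. Thus, once $\ell(w_k)>0$, the inputs stay positive until $\arg w_k\ge-O(\xi)$. At the first $k$ with $\arg w_k\ge0$, (18) gives $t_k<0$.

It remains to treat the *epoch* containing $k_1$, that is, the stretch between two consecutive synchronizations. At the $j$-th iteration of this epoch, counted from 0,

$$\ell(x_{k+1})-\ell(x_k)=\xi(1-\tau)^j\ell(\mathrm iw_k)+O(\xi^2).$$

This is positive for $j\le\sqrt{\log(1/\xi)}$. If the epoch is no longer than this, the inputs stay positive from $k_1$ to its end, and the next reference point has $\ell(w)>0$.

The epoch has $\arg w=-\pi/4+O(\xi)$. It is therefore among the first $O(1)$ epochs after $\arg w$ enters a fixed $O(\xi)$-neighborhood of $-\pi/4$. Their lengths are geometric with parameter $p$, so all of them are short enough with probability $1-o(1)$.

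Since $\mathbb E_k[\chi(w_{k+1})-\chi(w_k)]=pt_k/g$, identity (20) now gives

$$\mathbb E\sum_{\mathcal I}t_k=\frac gp\,\mathbb E\chi(w_{k_2})\ge\frac gp\Big(\frac1{\sqrt2}-o(1)\Big). \tag{21}$$

**Step 4: the messages add up.** Shift the indices of the test vectors so that $\psi_{k_1}=\psi$. Take the inner product of (17) at iteration $k+1$ with $\psi_k$, which is orthogonal to $\nu$. By (13),

$$\begin{aligned}(1-\tau)\langle s^k,\psi_k\rangle\le{}&\langle h^{k+1},\psi_{k+1}\rangle-\langle h^k,\psi_k\rangle+\big(\tfrac q2+2\theta\big)\|h^{k+1}\|\\&+\tau\|h^k\|+\tau\|\eta^{k+1}\|_\psi+O(\xi^3).\end{aligned}$$

Sum over $\mathcal I$ and take expectations. Boundary terms and index shifts contribute $O(\xi)$. Applying (20) to $\|\eta^k\|_\psi$ gives

$$\mathbb E\sum_{\mathcal I}\|\eta^k\|_\psi=\mathbb E\sum_{\mathcal I}\|\zeta^{k+1}\|_\psi+O(\xi)\le\mathbb E\sum_{\mathcal I}\big(\|h^k\|+\|s^k\|_\psi\big)+O(\xi).$$

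Using (12) and $\tau\le\theta\le q$, we obtain

$$\tfrac92q\,\mathbb E\sum_{\mathcal I}\|h^k\|\ge\Gamma\,\mathbb E\sum_{\mathcal I}t_k-O(\xi).$$

By (21) and $\Gamma g=400q$, for small $\xi$,

$$\mathbb E\sum_{\mathcal I}\|h^k\|\ge62/p. \tag{22}$$

**Step 5: the radius grows.** Let $\Phi_k=(1-\tau)|x_k|^2+\frac\tau p|w_k|^2$. Then $\Phi_0=\theta/p$ and $\Phi_T=\theta|x_T|^2/p$. Identity (6) on the first two coordinates reads

$$\mathbb E_k\Phi_{k+1}-\Phi_k=-(1-\tau)|x_{k+1}-x_k|^2-\tau|y_k|^2-2\xi^2|x_{k+1}|^2+2f_k\operatorname{Re}x_{k+1}+O(\xi^3).$$

By (18) and $\tau\alpha_k\le1$, the first three terms sum to at least $-(1+o(1))\xi^2(3+\alpha_k)$. The fourth term has three cases:

- If $\operatorname{Re}x_{k+1}\le0$, then Step 2 and (15) give $f_k\le(1+o(1))\xi^2/\theta$.
- If $k\in\mathcal I$, then $\chi(x_{k+1})>0$, so $\operatorname{Re}x_{k+1}\ge2/3$. We use the lower bound in (15).
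- Otherwise the term is nonnegative.

Together these give

$$\mathbb E_k\Phi_{k+1}-\Phi_k\ge\tfrac23\xi\|h^k\|\,\mathbf 1_{k\in\mathcal I}-(1+o(1))\,\xi^2\big(3+\alpha_k+2/\theta\big). \tag{23}$$

Applying (20) to $\arg w_k$ gives $\xi\,\mathbb E\sum_{k<T}\alpha_k\le(2\pi+o(1))/p$. Next, $\mathbb E_k\alpha_{k+1}=1+(1-\theta)\alpha_k$ and $\alpha_0=\alpha_T=1$. So (20) also gives $\mathbb ET=\theta\,\mathbb E\sum_{k<T}\alpha_k$.

The expected total loss in (23) is therefore at most $(12\pi+o(1))\xi/p\le38\xi/p$. By (22), the expected total gain is at least $41\xi/p$. Hence $\mathbb E|x_T|^2\ge1+3\xi$. Since $|x_T|^2=1+O(\xi)$ always holds, we get $\mathbb E\log|x_T|^2\ge2\xi$ for small $\xi$.

Fix such a $\xi$. Over successive turns, the increments of $\log|x|^2$ are bounded and have conditional mean at least $2\xi$. By the strong law for bounded martingale differences, their sums tend to infinity almost surely. Within a turn, $|x_k|$ changes only by a factor $1+O(\xi)$. Thus $\|z^k\|\ge|x_k|\to\infty$ almost surely. ∎

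### Proof of Theorem 3

The value of $\xi$ above deteriorates as $p\to0$. A simpler example covers very small $p$ uniformly.

**Lemma 2.** *There is $p_0(\omega)>0$ such that the following holds for $C^\star$ and Top $K$. Let $\gamma=1$, $p\le p_0$, $\tau\le1/4$, $\delta\ge2g$ and $0<\mu\le q$. Then, with exact local solves, $\mathbb E\|z^k\|^2$ is unbounded on a problem satisfying Assumptions 1–3 with $L=2+g$.*

*Proof.* Start from $z^0=(1,0)$ and use (14) with

$$F(x,h)=(\mu x,\ \mu h+Ah),\qquad G(z)=\big(0,\,-g\operatorname{dist}(z,z^0+\mathbb R\nu)\,\nu\big).$$

The local equation has a unique solution: it determines $x$ and $h_\perp$ first, and then $\langle\nu,h\rangle$.

Consider the trajectory with no synchronizations, in the notation of the previous proof. On it, $0<x_{k+1}<1$ and $t_k=g\operatorname{dist}(u^k,z^0+\mathbb R\nu)>0$. Also

$$(1+\mu+A)h^k=(1-\tau)\zeta^k-t_k\nu.$$

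In particular, $h^0_\perp=0$, $\|h^k_\perp\|\le\|z^k\|$ and

$$g\|h^k_\perp\|\le t_k\le g(1+\|z^k\|).$$

Take the inner product of the equation for $h^{k+1}$ with $\psi_k$, and sum over $k<l$. With $S_l=\sum_{k<l}t_k$, inequalities (12) and (13) give

$$\Gamma S_l-\omega\|e^l\|\le\frac{5q}2\sum_{k<l}\|h_\perp^k\|+\frac52\|h^l_\perp\|\le\frac\Gamma{160}S_l+\frac5{2g}t_l.$$

By (2), $\|e^{l+1}\|\le(1-\frac1{2\omega})(\|e^l\|+t_l)$, so $\sum_{l\le j}\|e^l\|\le2\omega S_j$.

Put $\Sigma_j=\sum_{l\le j}S_l$. Summing over $l\le j$ gives

$$\Sigma_j\le c_\omega S_{j+1}=c_\omega(\Sigma_{j+1}-\Sigma_j),$$

where $c_\omega$ depends only on $\omega$. Since $\Sigma_1>0$, the sequence $\Sigma_j$ grows with ratio at least $1+1/c_\omega$. Also $\Sigma_j\le j^2\max_{k<j}t_k$. Hence $\limsup_k\|z^k\|^{1/k}\ge1+1/c_\omega$ on this trajectory.

The algorithm follows this trajectory for $k$ steps with probability at least $(1-p)^k$. It suffices to choose $p_0$ with $(1-p_0)(1+1/c_\omega)^2>1$. ∎

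We now restore the stepsize $\gamma$.

**Upper bounds.** Apply Theorem 1 with $\tau=p=\phi/4$ and $\gamma=c/(B\delta)$. The cost is $O\big((1+\phi\omega+\phi B\delta/\mu)\log(1/\epsilon)\big)$. The factor $\phi B$ is $O(\sqrt\phi\,\omega)$, $O(\omega^{1/4})$ and $O(1)$ in the three cases. Since $\phi\omega\ge1$ and $\delta\ge\mu$, the stated upper bounds follow.

**Large stepsizes fail.** Suppose first that $\gamma\delta>4$. Use (14) with $F(z)=\mu z$ and $G(z)=(\mu+1/\gamma)z$, which is allowed when $\delta/\mu\ge4$. Then $r^0=\gamma\mu z^0$ for every $u^0$. The local problem has no solution for $z^0\ne0$, so $k(\epsilon)=\infty$.

We may thus assume $\gamma\delta\le4$, which gives $\gamma\mu\le4/\kappa_0$. Suppose that $\gamma\delta\ge2g$.

- If $p\le p_0$, use Lemma 2.
- If $p>p_0$, then $\min\{\tau,p\}\ge p_0/4$. The proof of Theorem 2 then works with a value of $\xi$ that depends only on $\omega$.

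For large $\kappa_0(\omega)$, we have $\gamma\mu\le\min\{q,\xi^2/2\}$. Moreover $\gamma L\ge2g\kappa_0$, which exceeds the Lipschitz constants of both normalized examples. So the relevant example belongs to the problem class, and $\mathbb E\|z^k\|^2$ is unbounded on it. Again $k(\epsilon)=\infty$.

Every tuning with finite cost therefore satisfies

$$\gamma\delta<800\,q/\Gamma. \tag{24}$$

**Small stepsizes are slow.** Take $F_i(z)=\mu z$ for all $i$, with exact local solves. Then $\mathbb Ez^k=Z_kz^0$ and $\mathbb Em^k=M_kz^0$, where $Z_0=M_0=1$ and

$$(1+\gamma\mu)Z_{k+1}=(1-\tau)Z_k+\tau M_k,\qquad M_{k+1}=(1-p)M_k+pZ_{k+1}.$$

By Jensen's inequality, $\mathbb E\|z^k\|^2\ge Z_k^2\|z^0\|^2$. Below, $\gtrsim$ hides absolute constants.

*Case $\theta\le100/\omega^2$.* Induction gives $Z_k,M_k\ge(1+\gamma\mu)^{-k}$, so $k(\epsilon)\ge\log(1/\epsilon)/(2\gamma\mu)$. For both compressors, (24) gives $\gamma\delta=O(\omega^{-2})$. The cost divided by $(\delta/\mu)\log(1/\epsilon)$ is then $\gtrsim\phi\omega^2\ge\omega$. This implies both claimed bounds.

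*Case $\theta>100/\omega^2$.* Here $q=\theta$, and $\varkappa=\gamma\mu/\theta\le1/2$ for large $\kappa_0$. With $\lambda=1-p\varkappa$, induction gives

$$M_k\ge\lambda^k,\qquad Z_k\ge(1-\varkappa)\lambda^{k-1}.$$

Indeed, since $1/\lambda\ge1+p\varkappa$ and $1\ge(1-\varkappa)(1+\varkappa)$, these bounds imply

$$(1+\theta\varkappa)Z_{k+1}\ge\lambda^k(1-\varkappa)\big[(1-\tau)(1+p\varkappa)+\tau(1+\varkappa)\big]=\lambda^k(1-\varkappa)(1+\theta\varkappa),$$

and then $M_{k+1}\ge\lambda^{k+1}$.

Thus $Z_k^2\ge\frac14\exp(-4p\varkappa k)$. For $\epsilon\le1/16$, this gives $k(\epsilon)\ge\frac\theta{8p\gamma\mu}\log\frac1\epsilon$. By (24) and $q\ge p$,

$$\frac{(\phi+p)\,k(\epsilon)}{(\delta/\mu)\log(1/\epsilon)}\gtrsim\frac{(\phi+p)\,\Gamma}p\gtrsim
\begin{cases}
(\phi+p)\,\omega\,p^{-1/2}\ge\sqrt\phi\,\omega&\text{for } C^\star,\\
(\phi+p)\sqrt\omega\,p^{-3/4}\ge\phi^{1/4}\sqrt\omega=(d/K)^{1/4}&\text{for Top } K.
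\end{cases}$$

Taking the infimum over all tunings completes the proof. ∎
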